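\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bas}{\mathcal{B}}
\newcommand{\BasC}{\mathcal{C}}
\newcommand{\suppB}[1]{\Vdash_{\!#1}}
\newcommand{\IPL}{\textsf{IPL}}
\newcommand{\hH}{\textsf{hH}}
\newcommand{\enc}[1]{[\![#1]\!]}
\newcommand{\opder}{\vdash_{O}}
\newcommand{\atder}{\vdash_{\mathrm{at}}}
\newcommand{\opq}{\mathrel{?-}_{O}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Fm}{\mathrm{Fm}}
\newcommand{\Th}{\mathrm{Th}}
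\newcommand{\up}{{\uparrow}}
\newcommand{\fset}{\mathsf{set}}
\newcommand{\fpt}{\mathsf{pt}}
\newcommand{\fadj}{\mathsf{adj}}
\newcommand{\fflat}{\mathsf{flat}}
\newcommand{\fval}{\mathsf{val}}
\newcommand{\ax}{\mathsf{ax}}
\newcommand{\gr}{\mathsf{g}}
\renewcommand{\emptyset}{\varnothing}

\title{The Theories of Finite Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gheorghiu has made the base-extension semantics of intuitionistic
propositional logic executable by taking bases to be finite hereditary Harrop
programs with a quantifier over atoms. We ask which theories such a base can
support. For theories axiomatized in finitely many atoms, the answer is exactly
the recursively enumerable ones: each has a base of one clause, with no
auxiliary atoms, that supports its theorems and nothing else. We also determine
what can be expressed by a formula that serves both as a goal and as a clause.
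Over finitely many atoms, the possible pairs of its propositional grounds and
consequences are exactly the recursively enumerable ideals and filters that
are separated by a propositional formula. The same holds in second-order
intuitionistic propositional logic, where it is a converse to Pitts' theorem.
The restriction on atoms is needed even for theories closed under
substitution: every finitely axiomatizable intermediate logic is the theory of
a finite base, but some recursively enumerable intermediate logic is not.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A semantics is used to represent knowledge as well as to test validity. Kripke
semantics places no limit on what may be represented. For any set $\Gamma$ of
axioms there is a model, the canonical one, that verifies exactly the
consequences of $\Gamma$ in intuitionistic propositional logic (\IPL). That
model is in general infinite, and nobody expects to run it.

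In \emph{base-extension semantics} (B-eS)~\cite{Sandqvist}, knowledge is held
in a \emph{base} $\Bas$ of rules for atoms, and what the base says is given by
the formulae it \emph{supports}. Gheorghiu~\cite{Operational,Search} has shown
that bases can be run. He takes them to be finite programs in a hereditary
Harrop language with a quantifier over atoms, and proves that $\Bas$ supports
$\varphi$ just when a certain goal $\enc{\varphi}$ succeeds against $\Bas$. He
mentions the option of recursively enumerable (r.e.) programs, but prefers
finite ones, since the quantifier captures all the programs that his results
need. That settles the matter for validity. It does not say what has been
given up in representation.

So which theories can a finite base support? There are two evident bounds. The
formulae that a base supports are r.e., and a single axiom $\varphi$ is
represented by the base $\{\enc{\varphi}\}$. One might expect the truth to lie
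near the lower bound. The language has no function symbols or predicates with
which to compute. Nor do auxiliary atoms help a finite set of formulae: by
Pitts' theorem~\cite{Pitts}, its consequences in fewer atoms are again finitely
axiomatizable.

We show that, over finitely many atoms, the upper bound is attained. For every
r.e.\ set $\Gamma$ of formulae in finitely many atoms there is a base $\Bas$,
consisting of one clause in those atoms, such that
\[
  \suppB{\Bas} \varphi \qquad\text{iff}\qquad \Gamma \vdash \varphi
\]
for every formula $\varphi$. It follows that the semantics is complete for
consequence from such sets of premisses.

The method gives more. The clause we construct is \emph{neutral}: it may be
queried as a goal as well as assumed. A neutral formula has \emph{grounds},
the propositional formulae from which it follows, and \emph{consequences}, those
which follow from it. Pitts' theorem implies that some propositional formula
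lies between the two. We prove that, over finitely many atoms, this is the only
constraint beyond enumerability and deductive closure. The result holds both
for logic programs and for full second-order intuitionistic propositional
logic.

The precedent for the first result is the theorem of Kleene~\cite{Kleene} and
Craig and Vaught~\cite{CraigVaught}: an r.e.\ classical first-order theory in a
finite language, with no finite models, is finitely axiomatizable using
additional predicates. We borrow their plan of describing the syntax of the
theory together with a truth predicate. On the intuitionistic side,
L\"ob~\cite{Lob} embedded predicate logic in second-order propositional logic,
and derivability remains undecidable when quantifiers are instantiated only at
atoms~\cite{Protin,PistoneTranchini}. Particular second-order connectives are
also known to have no propositional equivalent (see Kocsis~\cite{Kocsis}).
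None of these results says which sets of formulae occur as the consequences of
a sentence. For that, the computation must be able to assert any formula it
enumerates, and its presence must leave every other formula unaffected.

\medskip
\noindent\textbf{Roadmap.}
Sections~\ref{sec:lp} and~\ref{sec:bes} recall programs and support, and
prepare the tools for establishing and refuting queries.
Section~\ref{sec:char} constructs the base and proves the equivalence above.
Section~\ref{sec:grounds} characterises grounds and consequences.
Section~\ref{sec:logics} turns to infinitely many atoms, and shows that finite
bases capture all finitely axiomatizable intermediate logics but not all r.e.\
ones.

\section{Logic Programming}
\label{sec:lp}

We use the language $\hH^2$ of~\cite{Operational}, which belongs to the family
studied by Miller et al.~\cite{Miller}. Fix a countably infinite set $\At$ of
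atoms and a disjoint set of variables. In grammars, $A$ ranges over both.

\begin{definition}[Programs]
\emph{Clauses} $D$, \emph{goals} $G$, and \emph{neutral formulae} $N$ are given
by
\begin{align*}
 D &\;::=\; A \mid G \supset A \mid D \cap D \mid \forall X\,D, \\
 G &\;::=\; A \mid D \supset G \mid G \cap G \mid G \cup G \mid \forall X\,G, \\
 N &\;::=\; A \mid N \supset A \mid N \cap N \mid \forall X\,N.
\end{align*}
A \emph{program} is a finite set of closed clauses. Its \emph{elaboration}
$[P]$ is the least superset of $P$ that contains the conjuncts of its
conjunctions and the instances, at every atom, of its universal clauses.
\end{definition}

A neutral formula is both a clause and a goal. We write $P,D$ for
$P\cup\{D\}$, and take the formulae in a query to be closed.

\begin{definition}[Operational semantics]
A query $P\opq G$ \emph{succeeds}, written $P \opder G$, when this follows by
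the rules:
\begin{itemize}
\item \textsc{Fact}: $P \opder A$ if $A \in [P]$.
\item \textsc{Backchain}: $P \opder A$ if $P\opder G$ for some
  $G \supset A \in [P]$.
\item \textsc{And}: $P \opder G_1 \cap G_2$ if $P \opder G_i$ for both $i$.
\item \textsc{Or}: $P \opder G_1 \cup G_2$ if $P \opder G_i$ for some $i$.
\item \textsc{Augment}: $P \opder D \supset G$ if $P, D \opder G$.
\item \textsc{Generic}: $P \opder \forall X\,G$ if $P \opder G[A/X]$ for an atom
  $A$ fresh for $P$ and $G$.
\end{itemize}
\end{definition}

We shall refer to the following properties by name.

\begin{lemma}[Gheorghiu~\cite{Operational,Search}]
Let $N$ be neutral.
\begin{itemize}
\item \emph{Monotonicity.} If $P\opder G$ and $Q\supseteq P$, then
  $Q\opder G$.
\item \emph{Renaming.} If $P\opder G$ and $\sigma\colon\At\to\At$, then
  $P\sigma\opder G\sigma$, by a derivation of the same height.
\item \emph{Inversion.} The rules \textsc{And} and \textsc{Augment} are
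  invertible, and $P\opder\forall X\,G$ implies $P\opder G[A/X]$ for every atom
  $A$.
\item \emph{Identity.} If $N\in[P]$, then $P\opder N$.
\item \emph{Cut.} If $P\opder N$ and $Q,N\opder G$, then $P,Q\opder G$.
\end{itemize}
\end{lemma}

Although quantifiers are instantiated only at atoms, atomic conclusions suffice
to establish any neutral formula. This is an operational form of the
\emph{instantiation overflow} of Ferreira and Ferreira~\cite{Ferreira}; compare
\cite[Lemma~3.6]{Search}.

\begin{lemma}[Atomic conclusions]
\label{lem:atomic}
Let $N$ be neutral. Suppose that $Q,N\opder A$ implies $Q\opder A$ for every
program $Q\supseteq P$ and atom $A$. Then $P\opder N$.
\end{lemma}

\begin{proof}
By induction on the size of $N$. If $N$ is an atom, take $Q=P$. If $N$ is
$M\supset A$, take $Q=P,M$. Identity and \textsc{Backchain} give
$Q,N\opder A$, so $Q\opder A$ and \textsc{Augment} applies. Otherwise, let $N'$
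be a conjunct or an instance of $N$. Since $N\opder N'$ by Identity, Cut
transfers the supposition from $N$ to $N'$. Hence $P\opder N'$ for every such
$N'$, and \textsc{And} or \textsc{Generic} applies.
\end{proof}

For neutral $M$ and $N$, write $M\Rightarrow N$ for the neutral formula
$\forall X\,((M\cap(N\supset X))\supset X)$, with $X$ new.

\begin{lemma}[Implication]
\label{lem:imp}
$P\opder M\Rightarrow N$ if and only if $P,M\opder N$.
\end{lemma}

\begin{proof}
Put $C_A=M\cap(N\supset A)$. If $P,M\opder N$, then $P,C_A\opder N$ by Identity
and Cut, so $P,C_A\opder A$. Take $A$ fresh and apply \textsc{Augment} and
\textsc{Generic}. Conversely, let $P\opder M\Rightarrow N$, let
$Q\supseteq P\cup\{M\}$, and let $Q,N\opder A$. Then $Q\opder C_A$, while
$P,C_A\opder A$ by Inversion. So $Q\opder A$ by Cut, and
Lemma~\ref{lem:atomic} gives $P,M\opder N$.
\end{proof}

\section{Base-extension Semantics}
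\label{sec:bes}

A \emph{formula}, without qualification, is built from atoms and $\bot$ by
$\land$, $\lor$, and $\to$. We write $\vdash$ for consequence in \IPL{} and
$\Fm(V)$ for the formulae with atoms in $V$. A \emph{$V$-theory} is a subset of
$\Fm(V)$ containing all its consequences in $\Fm(V)$.

\begin{definition}[Support]
A \emph{base} is a program. With $\BasC$ ranging over bases and $A$ over atoms,
support is defined by:
\begin{itemize}
\item $\suppB{\Bas}A$ iff $\Bas\opder A$;
\item $\suppB{\Bas}\bot$ iff $\suppB{\Bas}A$ for all $A$;
\item $\suppB{\Bas}\varphi\land\psi$ iff $\suppB{\Bas}\varphi$ and
  $\suppB{\Bas}\psi$;
\item $\suppB{\Bas}\varphi\to\psi$ iff $\varphi\suppB{\Bas}\psi$;
\item $\suppB{\Bas}\varphi\lor\psi$ iff $\suppB{\BasC}A$ whenever
  $\BasC\supseteq\Bas$, $\varphi\suppB{\BasC}A$, and $\psi\suppB{\BasC}A$;
\item $\Gamma\suppB{\Bas}\varphi$ iff every $\BasC\supseteq\Bas$ that supports
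  all members of $\Gamma$ supports $\varphi$.
\end{itemize}
\end{definition}

We allow $\Gamma$ to be infinite in the last clause; this does not affect the
others.

It is easier to describe a complicated base in logical notation than as a
program. So we add variables and the quantifiers $\forall$ and $\exists$ to the
language of formulae, and call the closed expressions \emph{sentences}. We write
$\vdash_2$ for derivability in second-order intuitionistic natural deduction,
with atoms as eigenvariables. We write $\atder$ when only atoms are used as
instances in $\forall$-elimination and $\exists$-introduction.

\begin{definition}[Encoding]
With $X$ new in each case, put
\begin{gather*}
\enc{A}=A,\qquad \enc{\bot}=\forall X\,X,\qquad
\enc{\alpha\land\gamma}=\enc{\alpha}\cap\enc{\gamma},\qquad
\enc{\alpha\to\gamma}=\enc{\alpha}\Rightarrow\enc{\gamma},\\
\enc{\alpha\lor\gamma}=\forall X\,\bigl(((\enc{\alpha}\supset X)\cap
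  (\enc{\gamma}\supset X))\supset X\bigr),\\
\enc{\forall Z\,\alpha}=\forall Z\,\enc{\alpha},\qquad
\enc{\exists Z\,\alpha}=\forall X\,\bigl((\forall Z\,(\enc{\alpha}\supset X))
  \supset X\bigr).
\end{gather*}
\end{definition}

The first two lines are from~\cite{Operational}, and the third continues the
Russell--Prawitz translation to the quantifiers. Every $\enc{\alpha}$ is neutral
and has the same atoms as $\alpha$.

\begin{theorem}[Gheorghiu~\cite{Operational,Search}]
\label{thm:search}
For every base $\Bas$ and formula $\varphi$, $\suppB{\Bas}\varphi$ if and only
if $\Bas\opder\enc{\varphi}$.
\end{theorem}

We use this theorem without further mention. To show that a query succeeds, we
shall reason in natural deduction, as the next lemma permits.

\begin{lemma}[Derived rules]
\label{lem:rules}
Let $N$ be neutral and $\Delta$ a finite set of sentences.
\begin{enumerate}
\item[(a)] If $P\opder\enc{\alpha_1\lor\dots\lor\alpha_n}$ and
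  $P,\enc{\alpha_i}\opder N$ for each $i$, then $P\opder N$. Here $n\geq0$, the
  empty disjunction being $\bot$.
\item[(b)] If $\Delta\atder\gamma$, then $\enc{\Delta}\opder\enc{\gamma}$.
\item[(c)] If $\alpha,\gamma\to A\atder A$ for every atom $A$, then
  $\enc{\alpha}\opder\enc{\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat $n=0$ and $n=2$. Let $Q\supseteq P$ and $Q,N\opder A$;
by Lemma~\ref{lem:atomic}, we need $Q\opder A$. For $n=0$, use Inversion. For
$n=2$, Cut, \textsc{Augment}, and \textsc{And} give
$Q\opder(\enc{\alpha_1}\supset A)\cap(\enc{\alpha_2}\supset A)$. Inversion on
the disjunction and Cut then give $Q\opder A$.

(b) By induction on the derivation, with $P=\enc{\Delta}$. Assumptions are
handled by Identity; the rules for $\land$ and $\forall$ by \textsc{And},
\textsc{Generic}, and Inversion; the rules for $\to$ by Lemma~\ref{lem:imp} and
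Cut; and the eliminations of $\bot$ and $\lor$ by (a). To introduce $\lor$ or
$\exists$ from a premiss $\alpha$, use \textsc{Generic} with a fresh $A$, then
\textsc{Augment}, and backchain on $\enc{\alpha}\supset A$.

For $\exists$-elimination we have $P\opder\enc{\exists Z\,\alpha}$ and
$P,\enc{\alpha[B/Z]}\opder\enc{\gamma}$, with $B$ fresh for $P$, $\alpha$, and
$\gamma$. Let $Q\supseteq P$ and $Q,\enc{\gamma}\opder A$. By Renaming we may
take $B$ fresh for $Q$ and $A$ too. Cut, \textsc{Augment}, and \textsc{Generic}
give $Q\opder\forall Z\,(\enc{\alpha}\supset A)$. Then $Q\opder A$ by Inversion
and Cut, and Lemma~\ref{lem:atomic} applies.

(c) Let $Q$ contain $\enc{\alpha}$, and let $Q,\enc{\gamma}\opder A$. Then
$Q\opder\enc{\gamma\to A}$ by Lemma~\ref{lem:imp}, so $Q\opder A$ by (b) and
Cut. Apply Lemma~\ref{lem:atomic}.
\end{proof}

To show that a query fails, we shall use Kripke models, for which
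see~\cite{CZ}. A \emph{model} is a poset $W$ with a set of upsets, its
\emph{domain}, and a valuation of the atoms in the domain. Forcing is written
$w\models\alpha$, and the quantifiers range over the domain. The model is
\emph{full} if its domain contains every upset. We write $\up w$ for the
\emph{cone} $\{u:u\geq w\}$. A \emph{p-morphism} is a map $g$ with
$g(\up w)=\up g(w)$ for all $w$. If it respects the valuation of some atoms, it
respects all formulae in those atoms. Neutral formulae are read as sentences by
taking $\cap$ and $\supset$ to be $\land$ and $\to$.

\begin{lemma}[Soundness]
\label{lem:sound}
\leavevmode
\begin{enumerate}
\item[(a)] If $M\opder N$ with $M$ and $N$ neutral, then $M\vdash_2 N$, and any
  world of any model that forces $M$ forces $N$.
\item[(b)] A sentence $\alpha$ and its encoding are interderivable in
  $\vdash_2$. They have the same truth set in any model whose domain contains
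  the truth sets of all subformulae of $\alpha$, under all assignments in the
  domain.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction on derivations from neutral programs. Each member of $[P]$
follows from $P$ in both senses, since atoms denote members of the domain. At
\textsc{Generic}, generalise on the fresh atom, or let its value range over the
domain. The other cases are immediate.

(b) By induction on $\alpha$. In each case $\alpha$ plainly entails
$\enc{\alpha}$. For the converse, instantiate the new variable $X$ at the
consequent of $\alpha$ in the case of $\to$, and at $\alpha$ itself in the cases
of $\bot$, $\lor$, and $\exists$.
\end{proof}

Write $\alpha\models\gamma$ for entailment in full models. These are sound for
$\vdash_2$, so
\begin{equation}
\label{eq:chain}
\alpha\atder\gamma \quad\Longrightarrow\quad
\enc{\alpha}\opder\enc{\gamma}\quad\Longrightarrow\quad
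\alpha\vdash_2\gamma\quad\Longrightarrow\quad \alpha\models\gamma .
\end{equation}

\section{Characteristic Bases}
\label{sec:char}

\begin{definition}[Characteristic base]
The \emph{theory} $\Th(\Bas)$ of a base is the set of all formulae it supports.
The base is \emph{characteristic} for $\Gamma$ if
$\Th(\Bas)=\{\varphi:\Gamma\vdash\varphi\}$.
\end{definition}

The set $\Th(\Bas)$ is r.e.\ because derivations are finite. It is closed under
$\vdash$ by Lemma~\ref{lem:rules}(b) and Cut. Now fix a finite set $V$ of atoms
and an r.e.\ set $\Gamma\subseteq\Fm(V)$. We construct a characteristic base in
three steps. First we describe the enumeration of $\Gamma$ by a relational
structure. Then we define that structure, with a truth predicate, by
propositional quantifiers; this yields each axiom up to an unwanted disjunct.
Finally we remove the disjunct.

Put $H=\Fm(V)$. This is the set of ground terms over finitely many
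\emph{constructors}: the constants $\bot$ and $p\in V$, and the binary symbols
$\land,\lor,\to$. Andr\'eka and N\'emeti~\cite{AndrekaNemeti} proved that every
computable partial function on such a set is defined, in the least Herbrand
model, by a finite first-order Horn program with no further function symbols.
As $\Gamma$ is the domain of such a function, there is a program of this kind
in which a unary predicate $\ax$ defines $\Gamma$. We may assume that all its
predicates have positive arity.

For each constructor $f$, add a predicate $\gr_f$ denoting the graph of $f$. In
each clause, repeatedly replace a term $f(\vec x)$ by a new variable $z$ and add
the premiss $\gr_f(\vec x,z)$. This gives a finite set $\Pi$ of function-free
Horn clauses. The least Herbrand model, with the graphs added, is a structure
$\mathfrak H$ on $H$ with finitely many relations such that:
\begin{enumerate}
\item[(H1)] $\mathfrak H$ satisfies $\Pi$, and interprets $\gr_f$ as the graph
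  of $f$ and $\ax$ as $\Gamma$;
\item[(H2)] for $\varphi\in\Gamma$, the fact $\ax(\varphi)$ has a finite
  derivation by instances of $\Pi$ from facts of the form
  $\gr_f(\vec h,f(\vec h))$.
\end{enumerate}

We turn $\mathfrak H$ into a graph with finitely many colours. Its vertex set
$E$ consists of the members of $H$, of colour $\star$, and a vertex
$(R,\vec h,i)$ of colour $(R,i)$ for each true fact $R(h_1,\dots,h_n)$ and each
$1\leq i\leq n$. The edges join $(R,\vec h,i)$ to $h_i$, and to $(R,\vec h,j)$
for $j\neq i$. Thus, for $h_1,\dots,h_n\in H$,
\begin{equation}
\label{eq:graph}
\parbox{0.8\textwidth}{$R(\vec h)$ holds iff there are pairwise adjacent
vertices $z_1,\dots,z_n$ with $z_i$ of colour $(R,i)$ and adjacent to $h_i$.}
\end{equation}

\begin{definition}[Coding frame]
The poset $K$ consists of $E$, its singletons, and its two-element subsets that
are not edges, ordered by reverse inclusion. We write $0$ for its root $E$.
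\end{definition}

Vertices $a$ and $b$, possibly equal, are adjacent just when no member of $K$
other than the root contains both.

For a model $W$, let $W\times K$ be the full model on the product poset in which
$(w,k)$ has the atoms of $w$. The projection to $W$ is a p-morphism, so formulae
cannot detect the second coordinate. Quantifiers can. We give them finitely many
variables $c,\ell,t,d_j$ as \emph{parameters}, where $j$ ranges over the
colours. Their \emph{intended values} are the upsets
\begin{align*}
c&=\{(w,k):k\neq0\}, &
t&=\{(w,\{h\}):h\in H\text{ and }w\models h\},\\
\ell&=\{(w,\{a\}):a\in E\}, &
d_j&=\{(w,\{a\}):a\text{ has colour }j\}.
\end{align*}
Coding a structure by the upsets of a frame is a familiar technique; see
Kremer~\cite{Kremer}. The purpose of the product is to place a copy of the
whole of $W$ at each formula $h$, on which $t$ records the truth set of $h$.

\begin{definition}[Coding formulae]
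For each colour $j$ and each $n$-ary relation $R$ of $\mathfrak H$, put
\begin{align*}
\fset(X)&=(X\to\ell)\land(\ell\to X\lor\neg X),\\
\fpt_j(X)&=\fset(X)\land(X\to d_j)\land(\neg X\to c)\\
 &\qquad\land\forall Y\,\bigl(\fset(Y)\to c\lor(X\to Y)\lor\neg(X\land Y)\bigr),\\
\fadj(X,Y)&=c\to\neg X\lor\neg Y,\\
\widehat R(X_1,\dots,X_n)&=\exists\vec Z\,\Bigl(\bigwedge_i
 \bigl(\fpt_{(R,i)}(Z_i)\land\fadj(X_i,Z_i)\bigr)\land
 \bigwedge_{i<i'}\fadj(Z_i,Z_{i'})\Bigr),\\
\fflat(X)&=\forall Y\,\bigl(\fset(Y)\land(Y\to X)\to c\lor X\lor\neg Y\bigr),\\
\fval(X,X')&=\fpt_\star(X)\land\fflat(X')\land
 \bigl(X\to(X'\leftrightarrow t)\bigr).
\end{align*}
\end{definition}

The last of these is the truth predicate. It says that $X$ is the name of a
formula and $X'$ is the proposition that formula expresses. To be precise, say
that an upset $U$ of $W\times K$ \emph{represents} $S\subseteq E$ at $w$ if
\[
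U\cap\up(w,0)=\{(u,\{a\}):u\geq w,\ a\in S\},
\]
and that it \emph{names} $a$ at $w$ if it represents $\{a\}$ there. Either
property persists to all $u\geq w$. Every $S\subseteq E$ is represented, at all
worlds, by $\{(u,\{a\}):u\in W,\ a\in S\}$.

\begin{lemma}[Coding]
\label{lem:coding}
Give the parameters their intended values. At a world $(w,0)$ of $W\times K$:
\begin{enumerate}
\item[(a)] $\fset(U)$ holds iff $U$ represents some set at $w$;
\item[(b)] $\fpt_j(U)$ holds iff $U$ names a vertex of colour $j$ at $w$;
\item[(c)] if each $U_i$ names $h_i\in H$ at $w$, then $\widehat R(\vec U)$
  holds iff $R(\vec h)$ holds in $\mathfrak H$;
\item[(d)] $\fval(U,U')$ holds iff, for some $h\in H$, $U$ names $h$ at $w$ and
  $U'$ agrees with the truth set of $h$ on $\up(w,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An implication with $c$ as a disjunct of its consequent need only be checked at
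the worlds $(u,0)$, and there $c$ is false.

(a) The first conjunct confines $U$, above $(w,0)$, to worlds $(u,\{a\})$. The
second says that, for each $a$, either all or none of these worlds lie in $U$.

(b) Let $U$ represent $S$. The conjunct $U\to d_j$ says that the members of $S$
have colour $j$, and $\neg U\to c$ says that $S\neq\emptyset$. By (a), the last
conjunct says that every $S'\subseteq E$ includes $S$ or is disjoint from it.
That is, $S$ has at most one member.

(c) If $U$ names $a$ at $w$, and $u\geq w$, then $(u,k)\models\neg U$ iff
$a\notin k$. So $\fadj$ holds of names of $a$ and $b$ iff no $k\neq0$ contains
both, that is, iff they are adjacent. Now use (b) and~\eqref{eq:graph}.

(d) We claim that $\fflat(U')$ holds iff, for each $u\geq w$, membership of
$(u,k)$ in $U'$ does not depend on $k$. Suppose that $\fflat(U')$ holds and
$(u,k)\in U'$. Choose $a\in k$ and let $Y$ name $a$. Then $(u,0)$ forces
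$\fset(Y)$ and $Y\to U'$ but not $\neg Y$. So $(u,0)\in U'$, and hence
$(u,k')\in U'$ for all $k'$. Conversely, assume the independence, and let
$(u,0)$ force $\fset(Y)$ and $Y\to U'$ but not $\neg Y$. By (a), some
$(u,\{a\})$ lies in $Y$, and so in $U'$. Thus $(u,0)\in U'$, and the claim is
proved.

By (b), the first conjunct of $\fval$ says that $U$ names some $h\in H$. The
third then says that $(u,\{h\})\in U'$ iff $u\models h$, for all $u\geq w$.
Together with the claim, this is (d).
\end{proof}

\begin{definition}[The sentence $\beta_\Gamma$]
Let $\Phi$ be the conjunction of the following, each universally closed in its
variables other than the parameters. For each constructor $f$, of arity $n$:
\begin{equation}
\tag{C}
\bigwedge_{i=1}^{n}\fval(X_i,X_i')\to c\lor\exists Z\,\exists Z'\,
\bigl(\fval(Z,Z')\land\widehat{\gr}_f(\vec X,Z)\land
(Z'\leftrightarrow f(\vec X'))\bigr).
\end{equation}
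For each clause of $\Pi$, with variables $x_1,\dots,x_r$, premisses
$R_1(\vec x_1),\dots,R_m(\vec x_m)$, and conclusion $R_0(\vec x_0)$:
\begin{equation}
\tag{R}
\bigwedge_{i=1}^{r}\fpt_\star(X_i)\land\bigwedge_{i=1}^{m}\widehat R_i(\vec X_i)
\to c\lor\widehat R_0(\vec X_0).
\end{equation}
Lastly:
\begin{equation}
\tag{A}
\fval(X,X')\land\widehat{\ax}(X)\to c\lor X'.
\end{equation}
Empty antecedents are omitted. In $f(\vec X')$ the constructor is used as a
connective or atom. Put
\[
\beta_\Gamma=\forall X\,\Bigl(\bigl(\forall c\,\forall\ell\,\forall t\,
\forall\vec d\;(\Phi\to c\lor X)\bigr)\to X\Bigr).
\]
\end{definition}

The axioms (C) supply a name and a proposition for each formula. The axioms (R)
run the enumeration of $\Gamma$ on the names, and (A) asserts whatever is
enumerated. Each is weakened by the disjunct $c$, in the manner of Friedman's
translation~\cite{Friedman}, because the coding works only at the root of $K$.
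The sentence $\beta_\Gamma$ says that, to reach an atomic conclusion, one may
start a fresh copy of this apparatus and disregard the case $c$. Its atoms all
lie in $V$.

\begin{lemma}[Enumeration]
\label{lem:enum}
If $\varphi\in\Gamma$, then $\beta_\Gamma,\varphi\to A\atder A$ for every atom
$A$.
\end{lemma}

\begin{proof}
Replace the parameters by distinct fresh atoms. It is enough to show
$\Phi\atder c\lor\varphi$. For then $\varphi\to A\atder\Phi\to c\lor A$, and we
may generalise on the fresh atoms and apply $\beta_\Gamma$ at $A$. In deriving
$c\lor\varphi$, whenever we reach a disjunction $c\lor\alpha$ we may assume
$\alpha$, since the other case is finished.

Take the derivation of $\ax(\varphi)$ given by (H2). Let $H_0\subseteq H$ be
finite, closed under subformulae, and contain every element occurring in it.
Treat the members $h=f(h_1,\dots,h_n)$ of $H_0$ in order of size. For each, (C)
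and $\exists$-elimination provide fresh atoms $B_h$ and $B'_h$ with
\[
\fval(B_h,B_h'),\qquad \widehat{\gr}_f(B_{h_1},\dots,B_{h_n},B_h),\qquad
B'_h\leftrightarrow f(B'_{h_1},\dots,B'_{h_n}).
\]
By induction on $h$, the last of these give $B'_h\leftrightarrow h$. The first
gives $\fpt_\star(B_h)$. So we can copy the derivation of $\ax(\varphi)$ step
by step, using (R) at the atoms $B_h$, and reach $\widehat{\ax}(B_\varphi)$.
Then (A) gives $c\lor B'_\varphi$, and hence $c\lor\varphi$. Every
instantiation has been at an atom.
\end{proof}

It remains to show that $\beta_\Gamma$ says no more than $\Gamma$. A single
factor $K$ will not do, because a fresh copy of the apparatus must also be
available at the worlds where $c$ has become true. So we provide infinitely
many factors, and let each world use only finitely many. For a model $W$, put
\[
W^*=\{(w,k_0,k_1,\dots)\in W\times K^{\mathbb N}:
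 k_i=0\text{ for all but finitely many }i\}.
\]
Order this set coordinatewise, and make it a full model in which each world has
the atoms of its first coordinate.

\begin{lemma}[Expansion]
\label{lem:expand}
The projection $W^*\to W$ is a surjective p-morphism. If every world of $W$
forces $\Gamma$, then every world of $W^*$ forces $\beta_\Gamma$.
\end{lemma}

\begin{proof}
The first claim is clear. For the second, we begin by showing that $\Phi$ holds
throughout $W'\times K$, at the intended values, for any model $W'$ in which
$\Gamma$ holds throughout. It suffices to check, at each world $(w,0)$, that the
antecedent of each axiom yields its consequent. We use Lemma~\ref{lem:coding}.

In (C), each $X_i$ names some $h_i$, and $X_i'$ agrees with the truth set of
$h_i$ above $(w,0)$. Let $Z$ name $f(\vec h)$, and let $Z'$ be the truth set of
$f(\vec h)$. All three conjuncts then hold. In (R), the variables name members
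of $H$, and $\mathfrak H$ satisfies the clause by (H1). In (A), $X$ names a
member of $\Gamma$ and $X'$ agrees with its truth set above $(w,0)$, so
$(w,0)\in X'$.

Now let $x\in W^*$, and choose a coordinate $i$ at which $x$ has the value $0$.
Separating that coordinate presents $W^*$ as $W'\times K$, with $x=(w',0)$. The
model $W'$ on the remaining coordinates maps p-morphically to $W$, so $\Gamma$
holds throughout it. Hence there are values of the parameters at which $x$
forces $\Phi$ but not $c$. So if $x$ forces
$\forall c\,\forall\ell\,\forall t\,\forall\vec d\,(\Phi\to c\lor U)$, then
$x\in U$. As $x$ and $U$ were arbitrary, $\beta_\Gamma$ holds everywhere.
\end{proof}

\begin{theorem}[Characteristic bases]
\label{thm:main}
Let $V$ be finite and $\Gamma\subseteq\Fm(V)$. Then $\Gamma$ has a
characteristic base if and only if its set of consequences is r.e. In that
case the base can be taken to be a single neutral clause with atoms in $V$.
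\end{theorem}

\begin{proof}
We have seen that $\Th(\Bas)$ is always r.e. For the converse, replace $\Gamma$
by its consequences in $\Fm(V)$, so that $\Gamma$ is r.e., and put
$\Bas=\{\enc{\beta_\Gamma}\}$. By Lemmas~\ref{lem:enum} and~\ref{lem:rules}(c),
$\Bas$ supports every member of $\Gamma$, and hence every consequence of
$\Gamma$.

Suppose that $\Gamma\nvdash\varphi$, where $\varphi$ may contain any atoms. By
strong completeness for Kripke semantics, there is a model $W$ in which
$\Gamma$ holds throughout and $\varphi$ fails somewhere. By
Lemma~\ref{lem:expand}, some world of $W^*$ forces $\beta_\Gamma$ and not
$\varphi$. So $\Bas\not\opder\enc{\varphi}$ by~\eqref{eq:chain}.
\end{proof}

\begin{corollary}
\label{cor:strong}
Let $V$ be finite. The sets $\Th(\Bas)\cap\Fm(V)$ are exactly the r.e.\
$V$-theories. Hence, for $\Gamma\cup\{\varphi\}\subseteq\Fm(V)$, we have
$\Gamma\suppB{\emptyset}\varphi$ if and only if $\varphi$ belongs to every r.e.\
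$V$-theory including $\Gamma$. If $\Gamma$ is r.e., this holds if and only if
$\Gamma\vdash\varphi$.
\end{corollary}

\begin{example}[Two atoms]
\label{ex:two}
The Rieger--Nishimura ladder has worlds $0,1,2,\dots$, where $n$ sees itself
and each $j\leq n-2$, and $p$ holds only at $0$. Put $\rho_0=p$ and
$\rho_{n+1}=\rho_n\to\bigvee_{j\leq n-2}\rho_j$. By induction, $\rho_n$ holds at
exactly the worlds that $n$ sees; equivalently, $\rho_{n+1}$ fails at exactly
the worlds that see $n$. Let $W_m$ be the cone of $m$, with $q$ true throughout,
together with a new root at which no atom holds. Put
\[
\xi_n=(q\to\rho_n)\to q\lor(q\to\rho_{n+1}).
\]
This can fail in $W_m$ only at the root. It does so iff $n$ sees $m$ and $m$
sees $n$, that is, iff $m=n$. So, for any r.e.\ set $S$, a characteristic base
for $\{\xi_n:n\in S\}$ supports $\xi_n$ iff $n\in S$. In particular, support is
undecidable for one fixed clause and formulae in two fixed atoms.
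\end{example}

\begin{example}[Premisses that are not r.e.]
Let $S$ be r.e.\ and undecidable. Make a third atom $r$ true throughout the
models $W_m$ for $m\in S$, and place below their disjoint union a root at which
no atom holds. Let $\Gamma$ consist of the formulae in $p,q,r$ that this root
forces. Then $r\to\xi_n$ belongs to $\Gamma$ iff $n\notin S$, so $\Gamma$ is not
r.e. If $\psi$ is a formula in $p,q,r$ outside $\Gamma$, then $\psi\to r$
belongs to $\Gamma$. Hence every r.e.\ $\{p,q,r\}$-theory including $\Gamma$
contains $r$. Thus $\Gamma\suppB{\emptyset}r$ although $\Gamma\nvdash r$, and
the last hypothesis of Corollary~\ref{cor:strong} cannot be dropped.
\end{example}

\section{Grounds and Consequences}
\label{sec:grounds}

So far we have asked what follows from a neutral formula when it is placed in a
base. Its inferential role has a second half: what it follows from when it is
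posed as a goal. Keep $V$ finite.

\begin{definition}[Grounds and consequences]
The \emph{grounds} of a closed neutral formula $N$ are the $\psi\in\Fm(V)$ with
$\enc{\psi}\opder N$. Its \emph{consequences} are the $\varphi\in\Fm(V)$ with
$N\opder\enc{\varphi}$.
\end{definition}

An \emph{ideal} is a subset of $\Fm(V)$ that contains $\bot$, is closed under
disjunction, and contains every member of $\Fm(V)$ that entails one of its
members. Dually, we call a $V$-theory a \emph{filter}. A formula $\theta$
\emph{separates} $I$ from $F$ if $\psi\vdash\theta$ and $\theta\vdash\varphi$
for all $\psi\in I$ and $\varphi\in F$. The two halves of an inferential role
are connected by the following result.

\begin{theorem}[Pitts~\cite{Pitts}]
\label{thm:pitts}
There is a map $\alpha\mapsto\alpha^\flat$ from sentences to formulae which
introduces no new atoms, fixes every formula, and is such that
$\alpha\vdash_2\gamma$ implies $\alpha^\flat\vdash\gamma^\flat$.
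\end{theorem}

There is no other connection between them.

\begin{theorem}[Grounds and consequences]
\label{thm:profile}
Let $V$ be finite and $I,F\subseteq\Fm(V)$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some closed neutral formula with atoms in $V$ has grounds $I$ and
  consequences $F$.
\item[(ii)] For some sentence $\nu$ with atoms in $V$,
  \[
  I=\{\psi\in\Fm(V):\psi\vdash_2\nu\}\quad\text{and}\quad
  F=\{\varphi\in\Fm(V):\nu\vdash_2\varphi\}.
  \]
\item[(iii)] $I$ is an r.e.\ ideal, $F$ is an r.e.\ filter, and some
  $\theta\in\Fm(V)$ separates $I$ from $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i) or (ii) the two sets are r.e. They are an ideal and a filter, by
Lemma~\ref{lem:rules} and Cut in the case of (i). Under (ii) they are separated
by $\nu^\flat$. Under (i), with neutral formula $N$, they are separated by
$N^\flat$, by Lemma~\ref{lem:sound}.

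Assume (iii). Choose an atom $q\notin V$, and let $\beta'(q)$ be the sentence of
Section~\ref{sec:char} for the r.e.\ set $\{\psi\to q:\psi\in I\}$ over
$V\cup\{q\}$. Put
\[
\gamma=\forall Y\,(\beta'(Y)\to Y),\qquad
\mu=\neg\forall X\,(X\lor\neg X),\qquad
\nu=(\beta_F\land\mu)\lor(\theta\land\gamma).
\]
We show that $\enc{\nu}$ witnesses (i) and $\nu$ witnesses (ii).
By~\eqref{eq:chain}, it suffices to prove the following four claims for
$\varphi,\psi\in\Fm(V)$.

\emph{If $\varphi\in F$, then $\enc{\nu}\opder\enc{\varphi}$.} For every atom
$A$ we have $\nu,\varphi\to A\atder A$. This follows by cases on $\nu$, using
Lemma~\ref{lem:enum} and $\theta\vdash\varphi$. Apply
Lemma~\ref{lem:rules}(c).

\emph{If $\psi\in I$, then $\psi\atder\nu$.} Lemma~\ref{lem:enum} gives
$\beta'(q),(\psi\to q)\to q\atder q$. Hence $\psi\atder\beta'(q)\to q$. As $q$
does not occur in $\psi$, we get $\psi\atder\gamma$. Also $\psi\vdash\theta$.

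\emph{If $\varphi\notin F$, then $\nu\not\models\varphi$.} Take a model $W$ in
which $F$ holds throughout and $\varphi$ fails somewhere. By
Lemma~\ref{lem:expand}, $\beta_F$ holds throughout $W^*$ and $\varphi$ fails
somewhere in it. No world $x$ of $W^*$ is maximal, so $X\lor\neg X$ fails at $x$
for $X=\{y:y>x\}$. Thus $\mu$ holds throughout $W^*$ too, and so does $\nu$.

\emph{If $\psi\notin I$, then $\psi\not\models\nu$.} By the prime filter
theorem, there is a prime $V$-theory $w$ that contains $\psi$ and is disjoint
from $I$. Let $W$ be the cone of $w$ in the canonical model for $V$, and by
Zorn's lemma let $m$ be a maximal world of $W$. Make $q$ true at exactly the
theories that meet $I$. Then each $\psi'\to q$ with $\psi'\in I$ holds
throughout $W$, and $q$ fails at $w$. By Lemma~\ref{lem:expand}, the root of
$W^*$ forces $\beta'(q)$ but not $q$, and so does not force $\gamma$.

Add to $W^*$ a world $m'$ incomparable with all its worlds, and then a new root
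$w'$. Give $m'$ and $w'$ the atoms of $m$ and $w$, and take the full model.
Sending them to $m$ and $w$ extends the projection to a p-morphism onto $W$, so
$w'\models\psi$. Forcing at a world of a full model depends only on its cone.
Hence $\gamma$ still fails at the root of $W^*$, and therefore at $w'$. Also
$m'\models\forall X\,(X\lor\neg X)$, so $\mu$ fails at $w'$. Thus
$w'\not\models\nu$.
\end{proof}

\begin{remark}[Separation is a real constraint]
In (iii) it would not suffice to ask that each member of $I$ entail each member
of $F$. In the notation of Example~\ref{ex:two}, put
$\zeta_n=(q\to\rho_n)\land((q\to\rho_{n+1})\to q)$, which holds throughout
$W_n$. The ladder is complete for formulae in $p$~\cite{CZ}, so
$\rho_n\vdash\rho_{m+1}$ whenever $n$ does not see $m$. If $m\neq n$, then one
of them does not see the other, and in either case $\zeta_n\vdash\xi_m$.

Take disjoint, recursively inseparable r.e.\ sets $S_0$ and $S_1$. Generate $I$
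by the $\zeta_n$ with $n\in S_0$, and $F$ by the $\xi_m$ with $m\in S_1$. Each
member of $I$ entails each member of $F$. But if $\theta$ separated them, the
decidable set $\{n:\theta\text{ holds throughout }W_n\}$ would include $S_0$
and be disjoint from $S_1$.
\end{remark}

\section{Extensions and intermediate logics}
\label{sec:logics}

We have kept to axioms in finitely many atoms. Some restriction is plainly
needed: by Renaming, the theory of a base is invariant under permutations of
the atoms that the base does not mention. To see whether this is the only
obstacle, consider \emph{intermediate logics}, the consistent sets of formulae
closed under $\vdash$ and under substitution.

With unrestricted instantiation, a finitely axiomatizable logic is represented
by the universal closure of its axioms (see, for example,
\cite[1.12]{Kocsis}). With atomic instantiation, one need only add a supply of
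names.

\begin{proposition}
\label{prop:fa}
Every finitely axiomatizable intermediate logic is the theory of a base.
\end{proposition}

\begin{proof}
Let $L$ be axiomatized by the substitution instances of $\alpha(\vec p)$. Let
$\lambda$ be the conjunction of $\forall\vec X\,\alpha(\vec X)$,
$\exists Z\,(Z\leftrightarrow\bot)$, and
$\forall X\,\forall Y\,\exists Z\,(Z\leftrightarrow(X\circ Y))$ for
$\circ\in\{\land,\lor,\to\}$. Given formulae $\vec\psi$, repeated
$\exists$-elimination provides atoms equivalent to them. Instantiating the
first conjunct at those atoms shows that $\lambda\atder\alpha(\vec\psi)$. So
$\{\enc{\lambda}\}$ supports all of $L$.

For the converse, take the canonical model of $L$, with the truth sets of
formulae as its domain. Under any assignment, $\lambda$ and its subformulae that
contain a quantifier hold everywhere, and quantifier-free expressions have
their truth sets in the domain. By Lemma~\ref{lem:sound}, every formula that
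$\{\enc{\lambda}\}$ supports holds throughout this model, and so belongs to
$L$.
\end{proof}

In view of Theorem~\ref{thm:main}, one would expect this to extend to all r.e.\
logics. It does not. Our construction computes with fresh atoms, about which
$\Gamma$ is silent. A logic constrains every atom, and it can leave no room to
compute. The obstruction is akin to the one that finite models pose in the
theorem of Craig and Vaught~\cite{CraigVaught}. To exploit it we need two more
facts about programs.

\begin{lemma}[Replacement]
\label{lem:replace}
Let $N$ be neutral and $\sigma\colon\At\to\At$. Suppose that
$P,A\opder A\sigma$ and $P,A\sigma\opder A$ for each atom $A$ of $N$. Then
$P,N\opder N\sigma$ and $P,N\sigma\opder N$.
\end{lemma}

\begin{proof}
By induction on the size of $N$; the two directions are symmetric. Atoms and
conjunctions are immediate from Identity and Cut. For $N=M\supset A$, the
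program $P,N,M\sigma$ derives $M$ by the induction hypothesis, then $A$ by
\textsc{Backchain}, then $A\sigma$ by Cut. For $N=\forall X\,M$, take $B$ fresh
and alter $\sigma$ to fix $B$. The induction hypothesis gives
$P,M[B/X]\opder(M\sigma)[B/X]$, and Identity, Cut, and \textsc{Generic} finish
the proof.
\end{proof}

\begin{lemma}[Neutral form]
\label{lem:neutral}
Every base has the same theory as a base of neutral clauses.
\end{lemma}

\begin{proof}
Assign to each clause $D$ a neutral formula $D^\circ$, and to each goal $G$ a
finite nonempty set $G^\bullet$ of neutral formulae. On clauses, $(\cdot)^\circ$
fixes atomic formulae, commutes with $\cap$ and $\forall$, and sends
$G\supset A$ to the conjunction of the $N\supset A$ for $N\in G^\bullet$. On
goals, $A^\bullet=\{A\}$, the set $(G_1\cup G_2)^\bullet$ is the union of
$G_1^\bullet$ and $G_2^\bullet$, and
\begin{gather*}
(G_1\cap G_2)^\bullet=\{N_1\cap N_2:N_i\in G_i^\bullet\},\qquad
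(\forall X\,G)^\bullet=\{\forall X\,N:N\in G^\bullet\},\\
(D\supset G)^\bullet=\{D^\circ\Rightarrow N:N\in G^\bullet\}.
\end{gather*}
These operations commute with instantiation, and $D^\circ$ has the same atoms as
$D$. We prove the following together, by induction on the size of closed $G$
and $D$, for all $P$ and $G'$:
\begin{enumerate}
\item[(a)] $P\opder G$ iff $P\opder N$ for some $N\in G^\bullet$;
\item[(b)] $P,D\opder G'$ iff $P,D^\circ\opder G'$.
\end{enumerate}
For (a), apply the induction hypothesis to the premisses of the rule for the
main connective. Use Inversion and a single fresh atom for $\forall$, and use
(b) and Lemma~\ref{lem:imp} for $\supset$.

For (b), argue in each direction by induction on the derivation. The
elaborations of $D$ and $D^\circ$ contain the same atoms. The implications in
the latter are the $N\supset A$ with $N\in G^\bullet$ and $G\supset A$ in the
former. Such a $G$ is smaller than $D$, so (a) converts a use of
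\textsc{Backchain} on either side into one on the other. All other steps are
unchanged. The lemma follows from (b).
\end{proof}

The logic is built from finite frames which cannot be enlarged, and whose proper
cones are small. Let $J$ be the infinite set of primes congruent to $1$ modulo
$6$. For each $n\in J$ there is a \emph{Steiner triple system} on $n$
points~\cite{Kirkman}: a family of three-element \emph{blocks} such that any
two distinct points lie in exactly one block. Choose one computably from $n$, by
search. Let $\mathfrak F_n$ consist of the singletons, the blocks, and the set
of all points, ordered by reverse inclusion.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $k,n\in J$. If a cone of $\mathfrak F_k$ maps p-morphically onto
$\mathfrak F_n$, then $k=n$ and the cone is the whole of $\mathfrak F_k$.
\end{lemma}

\begin{proof}
Let $g$ be the map. A p-morphism does not increase the length of the longest
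chain above a world. So the cone is $\mathfrak F_k$, and each block goes to a
block or a point. Moreover, $g$ maps the points above any world onto the points
above its image. Hence on each block $g$ is either constant or a bijection onto
a block.

Write $x\cdot y$ for the third point of the block through $x$ and $y$, with
$x\cdot x=x$. We have shown that $g(x\cdot y)=g(x)\cdot g(y)$. Given points
$a,b$ of $\mathfrak F_n$, choose a point $z$ with $g(z)=a\cdot b$. The
involution $x\mapsto z\cdot x$ sends the points over $a$ to points over $b$. So
all fibres of points have the same size, and $n$ divides $k$. Both are prime.
\end{proof}

We describe these frames by Jankov's method~\cite{Jankov}. Take distinct atoms
$p_a$ for the members $a$ of the Heyting algebra of upsets of $\mathfrak F_n$,
and a further atom $q$. Let $o$ be the largest proper upset, which omits only
the root. Let $\Delta_n$ consist of $p_\emptyset\leftrightarrow\bot$ and all
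$p_{a\circ a'}\leftrightarrow(p_a\circ p_{a'})$ for
$\circ\in\{\land,\lor,\to\}$. Put
\[
\chi_n=\bigwedge\Delta_n\to p_o,\qquad
\eta_n=\bigwedge\Delta_n\to p_o\lor\bigvee_a(q\leftrightarrow p_a).
\]
The first formula forbids $\mathfrak F_n$. The second permits it, but says that
it admits no new propositions.

\begin{lemma}
\label{lem:jankov}
For $k,n\in J$, the frame $\mathfrak F_k$ validates $\eta_n$, and it validates
$\chi_n$ if and only if $k\neq n$.
\end{lemma}

\begin{proof}
Suppose that, under some valuation, a world $x$ of $\mathfrak F_k$ forces
$\Delta_n$ but not $p_o$. Then $a\mapsto\{y\geq x:y\models p_a\}$ is a Heyting
homomorphism into the upsets of $\up x$. It sends no proper upset to the top
element, and so is injective. By the duality for finite Heyting
algebras~\cite{CZ}, $\up x$ maps p-morphically onto $\mathfrak F_n$. By
Lemma~\ref{lem:rigid}, $k=n$ and $x$ is the root. The embedding is then onto, by
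finiteness, so $x$ forces some $q\leftrightarrow p_a$. This proves both claims
of validity. The valuation $p_a\mapsto a$ refutes $\chi_n$ on $\mathfrak F_n$.
\end{proof}

\begin{theorem}[A logic without a base]
\label{thm:nobase}
There is an r.e.\ intermediate logic that is not the theory of any base.
\end{theorem}

\begin{proof}
Take an undecidable r.e.\ set $S\subseteq J$. Let $L$ be the logic axiomatized
by the $\eta_n$ for $n\in J$ and the $\chi_n$ for $n\in S$. It is r.e. By
Lemma~\ref{lem:jankov}, $\mathfrak F_k$ validates $L$ whenever
$k\in J\setminus S$. So $L$ is consistent, and $\chi_n\in L$ iff $n\in S$.

Suppose that $L=\Th(\Bas)$. By Lemma~\ref{lem:neutral}, we may assume that the
clauses of $\Bas$ are neutral. As $L$ is closed under substitution, we may take
the atoms $p_a$ and $q$ outside $\Bas$. Put $P_n=\Bas\cup\enc{\Delta_n}$. By
Lemma~\ref{lem:imp}, Identity, and Cut,
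\begin{equation}
\label{eq:two}
n\in S\ \text{ iff }\ P_n\opder p_o,\qquad\text{and}\qquad
P_n\opder\enc{p_o\lor\textstyle\bigvee_a(q\leftrightarrow p_a)}.
\end{equation}
We shall decide from $n$ whether $P_n\opder p_o$, which is a contradiction.

A \emph{template} is a subformula of a clause of $\Bas$, of
$\enc{Z\leftrightarrow\bot}$, or of some $\enc{Z\leftrightarrow(X\circ Y)}$.
There are finitely many templates. They are neutral, and a lone variable is
among them. For a finite set $\Sigma$ of atoms including those of $\Bas$, a
\emph{$\Sigma$-formula} results from a template by putting atoms of $\Sigma$ for
its free variables. A \emph{$\Sigma$-query} is one whose clauses and goal are
$\Sigma$-formulae; there are finitely many. Let $\Sigma_n$ consist of the atoms
of $\Bas$ and the $p_a$. Call a $\Sigma_n$-query \emph{relevant} if its program
includes $P_n$.

\emph{Step 1. Given $n$ and a relevant query $P\opq G$, it is decidable whether
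$P,p_o\opder G$.} The upset $o$ is the union of the cones $\up b$ of the blocks,
so $\Delta_n\vdash p_o\leftrightarrow\bigvee_b p_{\up b}$. By
Lemma~\ref{lem:rules} and Cut, $P,p_o\opder G$ iff $P,p_{\up b}\opder G$ for
every block $b$.

Fix $b$ and put $Q=P,p_{\up b}$. Let $\sigma$ send each $p_a$ to
$p_{a\cap\up b}$ and fix the other atoms. We claim that $Q\opder G$ iff
$Q\sigma\opder G\sigma$. One direction is Renaming. For the other,
$\Delta_n,p_{\up b}\vdash p_a\leftrightarrow p_{a\cap\up b}$, so
Lemma~\ref{lem:replace} applies over $Q$. It gives $Q\opder N\sigma$ for each
$N\in Q$, and $Q,G\sigma\opder G$. Repeated use of Cut proves the claim.

The cone $\up b$ has nine upsets. So $Q\sigma\opq G\sigma$ is a $\Sigma$-query,
where $\Sigma$ consists of the atoms of $\Bas$ and nine others. Renaming those
nine bijectively to nine fixed atoms outside $\Bas$ places the query in a finite
set that does not depend on $n$. Which members of that set succeed is a finite
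table, which we build into the algorithm.

\emph{Step 2. Given $n$, the successful relevant queries can be computed.} Let
$\mathcal R$ be the least set of relevant queries closed under \textsc{Fact},
\textsc{And}, \textsc{Augment}, \textsc{Backchain} on $\Sigma_n$-formulae, and
the following substitute for \textsc{Generic}:
\begin{quote}
$P\opq\forall X\,G$ belongs to $\mathcal R$ if $P\opq G[p_a/X]$ belongs to
$\mathcal R$ for every $a$, and $P,p_o\opder\forall X\,G$.
\end{quote}
By Step~1 and finiteness, $\mathcal R$ is computable from $n$.

Every query in $\mathcal R$ succeeds. Only the new rule needs checking. The atom
$q$ is fresh for $P$ and $G$. Inversion gives $P,p_o\opder G[q/X]$. From
$P\opder G[p_a/X]$, Lemma~\ref{lem:replace} and Cut give
$P,\enc{q\leftrightarrow p_a}\opder G[q/X]$ for each $a$. So
$P\opder G[q/X]$ by~\eqref{eq:two} and Lemma~\ref{lem:rules}(a), and
\textsc{Generic} applies.

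Conversely, every successful relevant query lies in $\mathcal R$, by induction
on the height of its derivation. The cases \textsc{Fact}, \textsc{And}, and
\textsc{Augment} are immediate, and \textsc{Or} does not occur. Suppose the last
step backchains on $G\supset A\in[P]$. Let $\tau$ fix $\Sigma_n$ and send every
other atom to $p_o$. Then $G\tau\supset A$ is a $\Sigma_n$-formula in $[P]$, and
Renaming gives $P\opder G\tau$ at the height of the premiss. So the induction
hypothesis applies. If the last step is \textsc{Generic}, rename its fresh atom
to each $p_a$ in turn and use the induction hypothesis. The remaining condition
of the new rule holds by Monotonicity.

The query $P_n\opq p_o$ is relevant. So $S$ is decidable by~\eqref{eq:two},
contrary to its choice.
\end{proof}

This locates what is lost by making bases finite. Over any fixed finite set of
atoms no r.e.\ theory is lost. Even the logic of Theorem~\ref{thm:nobase} agrees
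with some base on each such set, by Corollary~\ref{cor:strong}, although no one
base serves for them all. We have not determined which intermediate logics are
theories of bases. They include the finitely axiomatizable ones and form a
proper subclass of the r.e.\ ones. The proof above suggests that an exact
description must take account of the computational complexity of a logic's
finite frames, and we leave it as a problem.

\end{document}
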